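# Sharp Domain Conditions for Strong Convergence in the Lexicographic Ky Fan Inequality with Locally Bounded Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract** Anh, Thuy and Anh proposed a normalized subgradient projection algorithm for a strongly monotone Ky Fan inequality posed on the solution set of a variational inequality in a Hilbert space, whose mapping is paramonotone, weakly closed and Lipschitz. Their convergence proof needs subgradients that are bounded on bounded sets, whereas continuity provides only local boundedness. We determine the domains on which local boundedness suffices. Fix any admissible parameters with a nonincreasing regularization sequence, and use least-norm subgradients. Then the algorithm converges strongly for all solvable problems of this kind on a closed convex set $C$ if and only if $C$ has nonempty relative interior or is boundedly compact. On every other set we construct a bilevel convex program with locally Lipschitz gradients whose solution is not even a weak cluster point of the iterates. If the regularization sequence oscillates, convergence can fail on a half-space. Tying the regularization parameter to the accumulated step size restores strong convergence on every domain.

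**Keywords** Ky Fan inequalities · Bilevel variational inequalities · Normalized subgradient method · Viscosity · Counterexample

**Mathematics Subject Classification (2020)** 65K15 · 47J25 · 90C25

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$. A mapping $F:C\to\mathcal H$ determines the lower-level solution set

$$S:=\{p\in C:\langle F(p),y-p\rangle\ge0\ \ \forall y\in C\}.$$

Given a bifunction $g:C\times C\to\mathbb R$, the *lexicographic Ky Fan inequality* $LKF(g,F,C)$ reads

$$\text{Find }x^*\in S\text{ with }g(x^*,y)\ge0\quad\forall y\in S.$$

Three special cases play a role below.

1. *Ky Fan inequality.* If $F=0$, then $S=C$ and there is only one level.
2. *Bilevel convex program.* Let $\Phi$ and $f$ be differentiable functions that are convex on $C$. Take $F=\nabla\Phi$ and $g=g_f$, where $g_f(x,y):=\langle\nabla f(x),y-x\rangle$. The problem is then to minimize $f$ over the minimizers of $\Phi$ on $C$.
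3. *Minimum-norm problem.* For $g=g_f$ with $f=\frac12\|\cdot-u\|^2$, the solution is the point of $S$ nearest to $u$.

Alber, Iusem and Solodov [1] analyzed projected subgradient steps of normalized length in Hilbert spaces. Maingé [8, 9] combined such steps with viscosity terms to obtain strong convergence. In [2], Anh, Thuy and Anh carried this approach over to $LKF(g,F,C)$ by means of the scheme

$$x^{k+1}=\mathrm{Pr}_C\Big(x^k-\frac{\lambda_k\,d^k}{\max\{\mu,\|d^k\|\}}\Big),\qquad d^k=F(x^k)+\alpha_kw^k,$$

where $w^k$ is a subgradient of $g(x^k,\cdot)$ at $x^k$.

It is customary in this theory to assume that subgradients are bounded on bounded sets (see [1]). Theorem 1 of [2] assumes upper semicontinuity instead, and its proof infers that $\{w^k\}$ is bounded because $\{x^k\}$ is. In infinite dimensions this inference is not valid: a continuous mapping is locally bounded, but it may be unbounded on a ball. The complexity results for bilevel variational inequalities in [10, 14] concern Lipschitz mappings and do not address this point.

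The negative results that we know of are of another kind. Cominetti, Peypouquet and Sorin [6] showed that the Tikhonov-regularized flow of a merely monotone operator can fail to converge when the parameter has infinite variation. Zhang, Chen, Xu and Zhang [16] proved that zero-respecting methods cannot guarantee the upper-level optimal value to a given accuracy within a number of iterations fixed in advance. That does not rule out convergence.

Our aim is to find exactly how far the conclusion of [2] extends when the subgradients are only locally bounded. We keep the assumptions of [2] on $F$ and on the parameters, and we consider solvable problems with $g$ strongly monotone. For nonincreasing $\{\alpha_k\}$ and least-norm subgradients, Theorem 4 gives the following answers.

- For a fixed pair $(C,F)$, strong convergence holds for all $g$, $x^0$ and $\mu$ exactly when $C$ has nonempty relative interior or all trajectories of the lower-level flow converge strongly.
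- For a fixed set $C$ and a fixed $\mu$, it holds for all $F$, $g$ and $x^0$ exactly when $C$ has nonempty relative interior or is boundedly compact.

Thus the algorithm can fail on the nonnegative cone of $\ell^2$ and on a box in $L^2$, with the parameters recommended in [2]. The failure needs both levels, since for $F=0$ we prove convergence on every $C$. Example 2 shows that the conclusion of [2, Theorem 1] can fail on a half-space, for every choice of subgradients, when $\{\alpha_k\}$ oscillates. Theorem 2 repairs the algorithm on all domains at no extra cost per iteration.

The counterexamples exploit the normalization. A large subgradient holds the iterate almost still while $\alpha_k$ keeps decreasing. Repeated delays can make the total weight of the upper level finite, and the iterates then follow the unregularized flow.

We use several known ideas: the comparison of discrete schemes with flows (see [12]), the interior-point estimate for monotone operators (see [4]), the spirals of Baillon [3] and Hundal [7], and the construction of an objective during the run of an algorithm [11].

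Section 2 fixes the assumptions and auxiliary facts. Section 3 contains the convergence theorems, and Section 4 the counterexamples and the characterization. Section 5 treats concrete domains.

## 2 Preliminaries

We write $\mathbb B(x,R)$ for a closed ball, $s_+=\max\{s,0\}$, $\mathrm{Pr}_C$ for the metric projection, and

$$N_C(x)=\{v\in\mathcal H:\langle v,y-x\rangle\le0\ \ \forall y\in C\}.$$

Let $\mathcal L$ be the closed linear span of $C-C$. The *relative interior* $\operatorname{ri}C$ consists of the points $x$ with $x+(\mathbb B(0,\delta)\cap\mathcal L)\subset C$ for some $\delta>0$. The set $C$ is *boundedly compact* if its intersection with each closed ball is compact.

A monotone mapping $F:C\to\mathcal H$ is *paramonotone* if $\langle F(x)-F(y),x-y\rangle=0$ forces $F(x)=F(y)$. It is *weakly closed* if $x^k\rightharpoonup x$ in $C$ and $F(x^k)\rightharpoonup v$ force $v=F(x)$. A mapping on $C$ is *locally bounded* if every point of $C$ has a neighborhood in $C$ on which it is bounded. The bifunction $g$ is *$\rho$-strongly monotone*, where $\rho>0$, if

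$$g(x,y)+g(y,x)\le-\rho\|x-y\|^2\quad\forall x,y\in C.$$

As in [2], put

$$\partial_2g(x,x):=\{w\in\mathcal H:g(x,y)\ge\langle w,y-x\rangle\ \ \forall y\in C\}.$$

This set is closed, convex and invariant under translations by $\mathcal L^\perp$. Hence, when it is nonempty, its element of least norm lies in $\mathcal L$. Note that $\partial_2g_f(x,x)=\nabla f(x)+N_C(x)$.

We use the following assumptions. The last three are those of [2].

- **(A₁′)** $g$ is $\rho$-strongly monotone, $g(x,x)=0$, and $g(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$. The problem has a solution $x^*$, which is then unique. The subgradients are supplied by a locally bounded mapping $G:C\to\mathcal H$ with $G(x)\in\partial_2g(x,x)$.
- **(A₂)** $F$ is paramonotone, weakly closed and Lipschitz on $C$.
- **(A₃)** $S\ne\emptyset$.
- **(A₄)** $\lambda_k,\alpha_k\ge0$, $\ \sum\lambda_k=\infty$, $\ \sum\lambda_k^2<\infty$, $\ \alpha_k\to0$ and $\sum\alpha_k\lambda_k=\infty$.

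The mapping $G$ is monotone because $g$ is. If some selection of $\partial_2g(x,x)$ is continuous, then the least-norm selection is locally bounded.

The first lemma is Claim 2 in the proof of [2, Theorem 1]; see also [9]. We include its short proof.

**Lemma 1** *Assume (A₂) and let $p\in S$. Then $\langle F(x),x-p\rangle\ge0$ on $C$. If $y^k\in C$, $y^k\rightharpoonup y$ and $\langle F(y^k),y^k-p\rangle\to0$, then $y\in S$.*

*Proof* The first assertion follows from monotonicity. The sequence $\{F(y^k)\}$ is bounded, so $F(y^k)\rightharpoonup F(y)$ by weak closedness. Passing to the limit in

$$\langle F(y^k),y^k-p\rangle\ge\langle F(y),y^k-y\rangle+\langle F(y^k),y-p\rangle$$

gives $0\ge\langle F(y),y-p\rangle\ge\langle F(p),y-p\rangle\ge0$. Thus $F(y)=F(p)$, and $\langle F(y),x-y\rangle=\langle F(p),x-p\rangle\ge0$ for all $x\in C$. □

**Lemma 2** [15] *Let $a_k,c_k\ge0$ and $\gamma_k\in[0,1]$ satisfy $a_{k+1}\le(1-\gamma_k)a_k+\gamma_k\beta_k+c_k$. If $\sum\gamma_k=\infty$, $\limsup\beta_k\le0$ and $\sum c_k<\infty$, then $a_k\to0$.*

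A *trajectory* is a Lipschitz curve $z:[0,\infty)\to C$ with $-\dot z\in F(z)+N_C(z)$ almost everywhere. For each $x\in C$ it satisfies

$$\frac12\frac{d}{dt}\|z-x\|^2\le\langle F(z),x-z\rangle\le\langle F(x),x-z\rangle\quad\text{a.e.}\tag{1}$$

**Lemma 3** [4, 5, 13] *Assume (A₂) and (A₃).*

(i) *Exactly one trajectory $z$ starts at each point of $C$, and $\|\dot z\|\le\|F(z(0))\|$ a.e. If $y$ is a Lipschitz curve in $C$, then*

$$\|y(t)-z(t)\|\le\|y(0)-z(0)\|+\int_0^t\|\dot y+F(y)\|\,ds.$$

(ii) *For each $p\in S$ the function $\|z(t)-p\|$ is nonincreasing, and $z(t)$ converges weakly to some $\bar z\in S$. With $r(z):=\lim_{t\to\infty}\|z(t)-\bar z\|$ we have*

$$\operatorname{dist}(z(t),S)\ge r(z)\quad\forall t\ge0.\tag{2}$$

*Proof* The operator $F+N_C$ is maximal monotone [13], so (i) is contained in [4, Chapter III].

Part (ii) is Bruck's argument [5]. By (1) and Lemma 1, $\|z-p\|$ is nonincreasing and the nonnegative function $\langle F(z),z-p\rangle$ is integrable. This function is also Lipschitz, so it tends to zero. Lemma 1 and Opial's lemma give weak convergence to a point $\bar z\in S$. Finally,

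$$\|z(t)-p\|^2\ge\lim_{s\to\infty}\|z(s)-p\|^2=r(z)^2+\|\bar z-p\|^2.\qquad\square$$

## 3 Convergence Results

We write the method of [2] in terms of its effective step sizes.

**Algorithm 1**

*Initialization.* Fix $\{\lambda_k\}$, $\{\alpha_k\}$, $\mu>0$ and $x^0\in C$, and put $k=0$.

*Step 1.* Take $w^k\in\partial_2g(x^k,x^k)$. Under (A₁′) we take $w^k=G(x^k)$.

*Step 2.* Compute

$$d^k=F(x^k)+\alpha_kw^k,\quad\eta_k=\max\{\mu,\|d^k\|\},\quad t_k=\frac{\lambda_k}{\eta_k},\quad x^{k+1}=\mathrm{Pr}_C(x^k-t_kd^k).$$

Increase $k$ by one and return to Step 1.

The time given to the lower level before step $k$, and the weight of the upper level in that step, are

$$\tau_k:=\sum_{j<k}t_j,\qquad s_k:=\alpha_kt_k.$$

**Lemma 4** *Assume (A₂). For any choice of $w^k$ and every $y\in C$,*

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2t_k\langle F(x^k),x^k-y\rangle-2s_k\langle w^k,x^k-y\rangle+\lambda_k^2.\tag{3}$$

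*If $z$ is a trajectory with $\|\dot z\|\le V$ and $\sigma\ge0$, then*

$$\|x^{k+1}-z(\sigma+t_k)\|^2\le\|x^k-z(\sigma)\|^2+2s_k\langle w^k,z(\sigma+t_k)-x^k\rangle+\Big(1+\frac{V\|F(x^k)\|}{\mu^2}\Big)\lambda_k^2.\tag{4}$$

*Proof* To get (3), expand the right side of $\|x^{k+1}-y\|^2\le\|x^k-t_kd^k-y\|^2$ and use $t_k\|d^k\|\le\lambda_k$. By (1),

$$\|x^k-z(\sigma+t_k)\|^2\le\|x^k-z(\sigma)\|^2+2\int_\sigma^{\sigma+t_k}\langle F(x^k),x^k-z(s)\rangle\,ds.$$

Add (3) with $y=z(\sigma+t_k)$. The terms containing $F(x^k)$ combine to

$$2\int_\sigma^{\sigma+t_k}\langle F(x^k),z(\sigma+t_k)-z(s)\rangle\,ds\le V\|F(x^k)\|t_k^2.$$

Since $t_k\le\lambda_k/\mu$, inequality (4) follows. □

Under (A₁′), put $\xi_k:=\langle w^k,x^k-x^*\rangle$ and

$$\Gamma_k(R):=\sup\{\langle w^k,y-x^k\rangle_+:y\in C\cap\mathbb B(x^*,R)\}.$$

Part (ii) of the next lemma takes the place of a bound on $\|w^k\|$.

**Lemma 5** *Assume (A₁′), (A₂) and (A₃). Let $\{\lambda_k\}$ and $\{\alpha_k\}$ be nonnegative, with $\sum\lambda_k=\infty$, $\sum\lambda_k^2<\infty$ and $\{\alpha_k\}$ bounded. Then $\{x^k\}$ is bounded, and the following hold.*

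(i) *If $\alpha_k\to0$ and $\sum s_k=\infty$, then $x^k\to x^*$ strongly.*

(ii) *If $\sum s_k<\infty$, then $\sum s_k|\xi_k|<\infty$ and $\sum s_k\Gamma_k(R)<\infty$ for every $R>0$.*

(iii) *If $\sum s_k<\infty$, and if $\{\tau_k\}$ is bounded or all trajectories converge strongly, then $\{\eta_k\}$ is bounded.*

(iv) *$\tau_k\to\infty$.*

*Proof* Put $a_k=\|x^k-x^*\|^2$, $\phi_k=\langle F(x^k),x^k-x^*\rangle\ge0$ and $c_0=\|G(x^*)\|^2/(2\rho)$. Then

$$\xi_k\ge-g(x^k,x^*)\ge\rho a_k+g(x^*,x^k),\qquad g(x^*,x^k)\ge\langle G(x^*),x^k-x^*\rangle\ge-\frac\rho2a_k-c_0.\tag{5}$$

By (3), $a_{k+1}\le(1-\rho s_k)a_k+2c_0s_k+\lambda_k^2$. Since $s_k\le\alpha_k\lambda_k/\mu\to0$, we have $a_{k+1}\le\max\{a_k,2c_0/\rho\}+\lambda_k^2$ for large $k$. Hence $\{x^k\}$ is bounded, and $B:=\sup_k\|F(x^k)\|$ is finite.

(i) Let $\beta_k=-\big(g(x^*,x^k)+\phi_k/\alpha_k\big)/\rho$ if $\alpha_k>0$, and let $\beta_k=0$ otherwise. From (3) and (5),

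$$a_{k+1}\le(1-2\rho s_k)a_k+2\rho s_k\beta_k+\lambda_k^2.$$

By Lemma 2, it suffices to show that $\limsup\beta_k\le0$. Suppose that $\beta_k\ge\beta>0$ and $x^k\rightharpoonup y$ along a subsequence. As $g(x^*,x^k)$ is bounded below, $\phi_k=O(\alpha_k)\to0$ along this subsequence. Lemma 1 gives $y\in S$. Weak lower semicontinuity then yields $0\le g(x^*,y)\le-\rho\beta$, a contradiction.

(ii) We have $\xi_k\ge-c_0$ by (5) and $2s_k\xi_k\le a_k-a_{k+1}+\lambda_k^2$ by (3). Therefore $\sum s_k|\xi_k|<\infty$.

Choose $\theta\in(0,1]$ such that $G$ is bounded on $C\cap\mathbb B(x^*,\theta R)$. For $y\in C\cap\mathbb B(x^*,R)$ put $y_\theta=x^*+\theta(y-x^*)$. Monotonicity of $G$ gives

$$\theta\langle w^k,y-x^k\rangle-(1-\theta)\xi_k=\langle w^k,y_\theta-x^k\rangle\le\langle G(y_\theta),y_\theta-x^k\rangle\le c_1,$$

where $c_1\ge0$ is independent of $k$ and $y$. Thus $\theta\,\Gamma_k(R)\le c_1+|\xi_k|$, which proves (ii).

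(iii) Let $\mathbb B(x^*,R)$ contain all iterates, and let $z_m$ be the trajectory starting at $x^m$. By Lemma 3 it stays in this ball and has speed at most $B$. Summing (4) and using (ii), we obtain

$$\sup_{k\ge m}\|x^k-z_m(\tau_k-\tau_m)\|^2\le\sum_{k\ge m}\Big(2s_k\Gamma_k(R)+\big(1+B^2/\mu^2\big)\lambda_k^2\Big)\longrightarrow0\quad(m\to\infty).$$

Under either hypothesis, the sequence $\{z_m(\tau_k-\tau_m)\}_{k\ge m}$ converges strongly for each $m$. Hence $\{x^k\}$ is a Cauchy sequence. Since $G$ is bounded near its limit, $\{w^k\}$ and $\{\eta_k\}$ are bounded.

(iv) If $\{\tau_k\}$ were bounded, then $\sum s_k<\infty$, and $\{\eta_k\}$ would be bounded by (iii). This would give $\sum t_k=\sum\lambda_k/\eta_k=\infty$, a contradiction. □

If $G$ is bounded on bounded sets, then $\{\eta_k\}$ is bounded, and (A₄) with Lemma 5(i) gives the conclusion of [2]. We now treat three situations in which this hypothesis is unnecessary.

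**Theorem 1** *Assume (A₁′) and (A₂)–(A₄). Algorithm 1 converges strongly to $x^*$ in each of the following cases.*

(i) *All trajectories converge strongly. This holds in particular if $F=0$ or if $C$ is boundedly compact.*

(ii) *$\operatorname{ri}C\ne\emptyset$, $\ G(C)\subset\mathcal L$ and $\sum|\alpha_{k+1}-\alpha_k|<\infty$.*

(iii) *For some $\delta>0$, the mapping $G$ has a monotone extension to $C\cup\mathbb B(x^*,\delta)$ that is bounded on this ball.*

*Proof* By Lemma 5(i), it suffices to rule out $\sum s_k<\infty$. We suppose that this series converges and deduce $\sum\alpha_k\lambda_k<\infty$, contrary to (A₄). With $B=\sup_k\|F(x^k)\|$ we have

$$\lambda_k=t_k\eta_k\le(\mu+B)t_k+s_k\|w^k\|.\tag{6}$$

*Case (i).* By Lemma 5(iii), $\{\eta_k\}$ is bounded. Hence $\sum\alpha_k\lambda_k=\sum s_k\eta_k<\infty$.

*Case (ii).* Let $y+(\mathbb B(0,\delta)\cap\mathcal L)\subset C$, and put $R=\|y-x^*\|+\delta$ and $b_k=\|x^k-y\|^2$. Since $w^k\in\mathcal L$,

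$$\langle w^k,y-x^k\rangle+\delta\|w^k\|\le\Gamma_k(R).$$

Combining this with (3) and (6), we find a constant $c$ such that

$$2\delta\lambda_k\le b_k-b_{k+1}+ct_k+2s_k\Gamma_k(R)+\lambda_k^2.$$

Multiply by $\alpha_k$ and sum. The last three terms give convergent series, by our supposition and Lemma 5(ii). Summation by parts bounds the partial sums of $\sum\alpha_k(b_k-b_{k+1})$ from above by $(\alpha_0+\sum|\alpha_{k+1}-\alpha_k|)\sup_kb_k$. Hence $\sum\alpha_k\lambda_k<\infty$.

*Case (iii).* Monotonicity of the extension gives a constant $c$ with $\langle w^k,y-x^k\rangle\le c$ for all $k$ and all $y\in\mathbb B(x^*,\delta)$. Thus $\delta\|w^k\|\le c+\xi_k$, and $\sum s_k\|w^k\|<\infty$ by Lemma 5(ii). Multiplying (6) by $\alpha_k$ and summing completes the proof. □

Lemma 5(iv) suggests letting $\alpha_k$ depend on $\tau_k$ rather than on $k$.

**Algorithm 2** Run Algorithm 1 with $\alpha_k:=1/(1+\tau_k)$, where $\tau_0=0$ and $\tau_{k+1}=\tau_k+t_k$.

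**Theorem 2** *Assume (A₁′), (A₂) and (A₃), and let $\lambda_k\ge0$ satisfy $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$. Then Algorithm 2 converges strongly to $x^*$, with no further condition on $C$.*

*Proof* The sequence $\{\alpha_k\}$ produced by the run is bounded, so Lemma 5(iv) gives $\tau_k\to\infty$. Hence $\alpha_k\to0$ and

$$\sum_ks_k=\sum_k\frac{\tau_{k+1}-\tau_k}{1+\tau_k}\ge\int_0^\infty\frac{dt}{1+t}=\infty.$$

Now apply Lemma 5(i). □

## 4 Nonconvergence Results

At a point outside the relative interior, a strongly convex function can be made arbitrarily steep by a small local change.

**Lemma 6** *Let $x\in C\setminus\operatorname{ri}C$, $\delta\in(0,1]$ and $P>0$. There is a nonnegative $\psi\in C^\infty(\mathcal H)$, vanishing outside $\mathbb B(x,\delta)$, such that $\psi\le\delta$ on $C$, the function $\psi+\frac\delta2\|\cdot\|^2$ is convex on $C$, and*

$$\operatorname{dist}\big(0,\nabla\psi(x)+N_C(x)\big)\ge P.$$

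*Proof* Put $\nu=\delta^3/16$. We first find $v\in\mathcal H$ with

$$\langle v,y-x\rangle\le\nu\quad\forall y\in C,\qquad\operatorname{dist}(0,v+N_C(x))\ge P.\tag{7}$$

*Case 1.* Some $n\in N_C(x)$ is not orthogonal to $\mathcal L$. Then $-n$ lies outside the closed cone $N_C(x)$, so a large positive multiple of $n$ satisfies (7).

*Case 2.* $N_C(x)=\mathcal L^\perp$. As $x\notin\operatorname{ri}C$, there is $x'\in(x+\mathcal L)\setminus C$ with $\|x'-x\|\le\nu/P$. Let $p=\mathrm{Pr}_C(x')$ and $v=P(x'-p)/\|x'-p\|$. Then $v\in\mathcal L$, so the distance in (7) equals $P$. For $y\in C$,

$$\langle v,y-x\rangle\le\langle v,p-x\rangle\le P\|x'-x\|\le\nu.$$

Now take a convex $\varphi\in C^\infty(\mathbb R)$ with $\varphi=0$ on $(-\infty,0]$ and $\varphi'=1$ on $[\nu,\infty)$. Put

$$\psi_0(y)=\varphi\Big(\nu+\langle v,y-x\rangle-\frac\delta2\|y-x\|^2\Big).$$

Since $\varphi''\ge0$ and $0\le\varphi'\le1$, the Hessian of $\psi_0$ is at least $-\delta I$. Also $\nabla\psi_0(x)=v$. By (7), $0\le\psi_0\le2\nu\le\delta$ on $C$, and $\psi_0(y)=0$ for $y\in C$ with $\|y-x\|\ge\delta/2$.

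Multiply $\psi_0$ by a smooth nonnegative cutoff that equals $1$ on $\mathbb B(x,\delta/2)$ and vanishes outside $\mathbb B(x,\delta)$. The product $\psi$ agrees with $\psi_0$ on $C$ and near $x$, so it has the required properties. □

The next theorem is the main construction. It makes the algorithm follow any trajectory that does not converge strongly, whichever point of $S$ the upper level selects.

**Theorem 3** *Let $\operatorname{ri}C=\emptyset$, assume (A₂)–(A₄), and let $\alpha_k>0$ for all $k$. Let $z$ be a trajectory with $r:=r(z)>0$, let $u\in S$, and let $0<\varepsilon\le r/4$. For every sufficiently large $\mu$ there is $f\in C^\infty(\mathcal H)$ with the following properties.*

(i) *$f$ is strongly convex on $C$ and equals $\frac12\|\cdot-u\|^2$ near $S$. Thus $g_f$ and its least-norm selection satisfy (A₁′) with $x^*=u$.*

(ii) *Algorithm 1, with least-norm subgradients of $g_f$ and $x^0=z(0)$, satisfies*

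$$\|x^k-z(\tau_k)\|\le\varepsilon\quad\forall k\ge0.\tag{8}$$

*Consequently, $\operatorname{dist}(x^k,S)\ge3r/4$ for all $k$, and every weak cluster point of $\{x^k\}$ lies in $\mathbb B(\bar z,\varepsilon)$.*

*Proof* We build $f$ together with the iterates. The argument consists of five claims.

**Claim 1** There are times $T_0=0$ and $T_{n+1}\ge T_n+2$ such that

$$\|z(t)-z(s)\|\ge3r/4\quad\text{whenever }s\le T_n\text{ and }t\ge T_{n+1}.\tag{9}$$

Indeed, $\|z(t)-y\|^2\ge r^2+2\langle z(t)-\bar z,\bar z-y\rangle$. As $t\to\infty$, the inner product tends to zero uniformly for $y$ in the compact set $z([0,T_n])$. This allows us to choose $T_{n+1}$.

*Choice of constants.* Put $D=\|z(0)-u\|$ and $M=(D^2+1)/2$. Let $B$ bound $\|F\|$ on $C\cap\mathbb B(u,D+r)$. By Lemma 3, $z$ stays in $\mathbb B(u,D)$ and has speed at most $B$. Choose positive integers $K_0=K_1=K_2\le K_3\le\cdots$ such that

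$$(1+B^2)\sum_{k\ge K_0}\lambda_k^2\le\frac{\varepsilon^2}4,\qquad\alpha_k(T_{n+1}+1)\le\frac{2^{-n}\varepsilon^2}{8M}\quad\forall k\ge K_n,\ n\ge0.\tag{10}$$

These choices do not depend on $\mu$. We take $\mu\ge\max\{1,\sup_k\lambda_k\}$, so that $t_k\le1$. We say that the index $k$ has *phase* $n$ if $T_n\le\tau_k<T_{n+1}$.

*Construction.* Start with $f_{-1}=\frac12\|\cdot-u\|^2$ and $x^0=z(0)$. Suppose that $x^0,\dots,x^k$, $\tau_k$ and $f_{k-1}$ are known, and let $m$ be the phase of $k$. Call $k$ *marked* if

$$m\ge1,\qquad k<K_{m+2},\qquad x^k\notin\{x^0,\dots,x^{k-1}\}.$$

If $k$ is not marked, put $f_k=f_{k-1}$. If it is marked, put $f_k=f_{k-1}+\psi_k$, where $\psi_k$ comes from Lemma 6 at $x^k$ with parameters $\delta_k$ and $P_k$ chosen as follows. We require $\delta_k\le\min\{2^{-k-2},r/4\}$ and $\delta_k<\|x^k-x^j\|$ for all $j<k$. We take $P_k$ so large that

$$\alpha_j\big(P_k-\|\nabla f_{k-1}(x^k)\|\big)-\|F(x^k)\|\ge K_{m+2}\lambda_j\quad\forall j<K_{m+2}.$$

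This is possible because $\alpha_j>0$. In both cases, let $w^k$ be the least-norm element of $\nabla f_k(x^k)+N_C(x^k)$, and perform Step 2 of Algorithm 1.

Later modifications vanish near $x^k$, so $\nabla f_j(x^k)=\nabla f_k(x^k)$ for $j\ge k$. Hence, for a marked index $k$ of phase $m$, the choice of $P_k$ gives

$$t_j\le1/K_{m+2}\quad\text{whenever }k\le j<K_{m+2}\text{ and }x^j=x^k.\tag{11}$$

Since $\sum\delta_k\le\frac12$, each $f_k-\frac14\|\cdot\|^2$ is convex on $C$, and $0\le f_k\le\frac12\|\cdot-u\|^2+\frac12$ on $C$. Therefore

$$\langle w^k,z(t)-x^k\rangle\le f_k(z(t))-f_k(x^k)\le M\quad\forall t\ge0.\tag{12}$$

**Claim 2** For all sufficiently large $\mu$, every $k\le K_0$ has phase $0$ and satisfies $\|x^k-z(\tau_k)\|\le\varepsilon/2$.

Indeed, put $\Lambda=\sum_{j<K_0}\lambda_j$. For large $\mu$ we have $\tau_{K_0}\le\Lambda/\mu<T_1$. Then no $k\le K_0$ is marked, so $\|w^k\|\le\|x^k-u\|$ for these $k$. Also $\|x^k-x^0\|\le\Lambda$, so the vectors $d^k$ with $k\le K_0$ are bounded independently of $\mu$. Thus both $\|x^k-x^0\|$ and $\|z(\tau_k)-x^0\|$ are $O(1/\mu)$. From now on we fix such a large $\mu$.

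**Claim 3** Suppose that (8) holds for all indices up to $k$. If $j\le k$ has phase $n\ge1$, then $j\ge K_n$.

Indeed, for $n\le2$ this follows from Claim 2. Let $n\ge3$ and suppose that $j<K_n$. By (8) and (9),

$$\|x^i-x^{i'}\|\ge r/4\quad\text{if }i,i'\le k\text{ have phases differing by at least }2.\tag{13}$$

Let $i<j$ have phase $n-1$, and let $i'\le i$ be the first index with $x^{i'}=x^i$. By (13), the phase $m$ of $i'$ is $n-2$ or $n-1$. Hence $m\ge1$ and $i'\le i<K_n\le K_{m+2}$, so $i'$ is marked. By (11), $t_i\le1/K_n$.

The steps of phase $n-1$ therefore have total duration less than $1$. On the other hand, this phase begins before time $T_{n-1}+1$ and is over by index $j$. Its duration thus exceeds $T_n-T_{n-1}-1\ge1$, a contradiction.

**Claim 4** Inequality (8) holds for every $k$.

Indeed, it holds up to $K_0$ by Claim 2. Suppose that it holds up to some $k\ge K_0$. The steps of phase $n$ have total duration at most $T_{n+1}+1$. Hence Claim 3 and (10) give

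$$\sum_{j=K_0}^ks_j\le\sum_{n\ge0}\frac{2^{-n}\varepsilon^2}{8M}=\frac{\varepsilon^2}{4M}.$$

Moreover, $\|F(x^j)\|\le B$ for $j\le k$. Summing (4) from $K_0$ to $k$, and using Claim 2, (12) and (10), we obtain

$$\|x^{k+1}-z(\tau_{k+1})\|^2\le\frac{\varepsilon^2}4+2M\cdot\frac{\varepsilon^2}{4M}+\frac{\varepsilon^2}4=\varepsilon^2.$$

**Claim 5** The function $f:=f_{-1}+\sum_{k\text{ marked}}\psi_k$ has all the stated properties.

Indeed, each phase contains finitely many marked indices, and (13) now holds for all indices. So the marked iterates have no strong cluster point. Since $\delta_k\le2^{-k-2}$, the sum is locally finite in $\mathcal H$. Thus $f\in C^\infty(\mathcal H)$, and $f-\frac14\|\cdot\|^2$ is convex on $C$. We have $\nabla f(x^k)=\nabla f_k(x^k)$, so $\{x^k\}$ is the sequence generated for $g_f$.

By (2) and (8), $\operatorname{dist}(x^k,S)\ge3r/4$. The supports of the $\psi_k$ therefore have distance at least $r/2$ from $S$, which gives (i). Finally, Lemma 5(iv) gives $\tau_k\to\infty$, so $z(\tau_k)\rightharpoonup\bar z$. The assertion on weak cluster points follows from (8). □

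**Remark 1** The proof of (8) also works with $w^k=\nabla f(x^k)$. It works as well with any step sizes $t_k\in[0,\lambda_k/\eta_k]$ determined by the values of $F$ and $\nabla f$ at $x^0,\dots,x^k$. Thus shortening the steps does not help while $\{\alpha_k\}$ is prescribed. For $w^k=\nabla f(x^k)$, Theorem 1(iii) shows that such a function $f$ cannot be convex on all of $\mathcal H$.

Baillon [3] constructed a subgradient flow that converges weakly but not strongly. We need such a flow inside an arbitrary set that is not boundedly compact, with a mapping that satisfies (A₂). We adapt the spiral of [3, 7], leaving some slack so that orthogonality is needed only approximately.

**Lemma 7** *Suppose that $C$ is not boundedly compact. There is a differentiable convex function $\Phi$ on $\mathcal H$ such that $F=\nabla\Phi$ satisfies (A₂) and (A₃), some trajectory $z$ has $r(z)>0$, and $S$ contains a point $u\ne\bar z$.*

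*Proof* The set $C$ contains a weakly convergent sequence that stays away from its limit. After a translation and a dilation, we may assume that $C$ contains $0$ and all vectors $2e$, where $e$ runs through a weakly null sequence of unit vectors.

We first work in $\ell^2$ with its basis $\mathbf e_0,\mathbf e_1,\dots$. For each $j\ge1$, cut the quarter circle from $\mathbf e_j$ to $\mathbf e_{j+1}$ into $2^j$ equal arcs. List all the division points in order as $v_0=\mathbf e_1,v_1,v_2,\dots$, and let $\theta_n$ be the angle between $v_n$ and $v_{n+1}$. Put

$$R_0=1,\qquad R_{n+1}=R_n\cos^2\theta_n,\qquad q_n=R_nv_n.$$

Since $0<\theta_n\le\pi/4$ and $\sum\theta_n^2<\infty$, the numbers $R_n$ decrease strictly to some $R_\infty>0$.

Let the $n$th arc lie in the $j$th quarter circle, and write $v_{n+1}=\cos\omega\,\mathbf e_j+\sin\omega\,\mathbf e_{j+1}$. The vector $b_n=\sin\omega\,\mathbf e_j-\cos\omega\,\mathbf e_{j+1}$ is orthogonal to $v_{n+1}$ and $\mathbf e_0$, and $\langle b_n,v_m\rangle\le0$ for all $m>n$. Moreover,

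$$q_n-q_{n+1}=R_n\sin\theta_n\,b_n+R_n\cos\theta_n(1-\cos\theta_n)\,v_{n+1}.$$

Hence, for $q\in\{\mathbf e_0\}\cup\{q_m:m\ge n+2\}$,

$$\langle q_n-q_{n+1},q-q_{n+1}\rangle\le-\sigma_n,\qquad\sigma_n:=R_n\cos\theta_n(1-\cos\theta_n)(R_{n+1}-R_{n+2})>0.\tag{14}$$

Choose decreasing numbers $\gamma_j\in(0,\frac12]$ with $16\gamma_j\le\sigma_n$ for every arc $n$ of the $j$th quarter circle. Extract from the weakly null sequence a subsequence $e_0,e_1,\dots$ with $|\langle e_i,e_j\rangle|\le\gamma_j$ for $i<j$. Let $p_n$ be obtained from $q_n$ by replacing each $\mathbf e_j$ with $e_j$, and put $u=e_0$. By convexity, $u$ and all $p_n$ lie in $C$. Also $\|p_n\|\le2$ and $p_n\ne p_{n+1}$.

Both vectors in the inner product (14) have $\ell^1$-norm at most $4$, and the first is supported on $\{j,j+1\}$. The replacement therefore changes this inner product by at most $16\gamma_j$. With $h_n=(p_n-p_{n+1})/\|p_n-p_{n+1}\|$ we conclude that

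$$\langle h_n,y-p_{n+1}\rangle\le0\quad\text{for }y\in\{u\}\cup\{p_m:m>n\}.\tag{15}$$

Put $\kappa=R_\infty/3$, and choose $L_n\ge1$ with $4\exp(-L_n)\le\kappa2^{-n-2}$. Take a summable sequence $c_n>0$ that decreases so fast that $4L_nc_n^{-1}\sum_{m>n}c_m\le\kappa2^{-n-2}$. Define

$$\Phi(x)=\frac12\sum_nc_n\langle h_n,x-p_{n+1}\rangle_+^2,\qquad F(x)=\nabla\Phi(x)=\sum_nc_n\langle h_n,x-p_{n+1}\rangle_+\,h_n.$$

The mapping $F$ is Lipschitz and sends weakly convergent sequences to strongly convergent ones. It is paramonotone because each of its terms is. By (15), $F(u)=0$, so $u\in S$. Thus (A₂) and (A₃) hold.

Consider the curve $y_n(t)=p_{n+1}+\exp(-c_nt)(p_n-p_{n+1})$ in $C$. Along it, the terms of $F$ with index less than $n$ vanish by (15), and the $n$th term equals $-\dot y_n$. Hence $\|\dot y_n+F(y_n)\|\le4\sum_{m>n}c_m$.

Let $z$ be the trajectory starting at $p_0$, and put $\zeta_n=\sum_{i<n}L_i/c_i$. Lemma 3(i), applied over a time interval of length $L_n/c_n$, gives

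$$\|z(\zeta_{n+1})-p_{n+1}\|\le\|z(\zeta_n)-p_n\|+\kappa2^{-n-1}.$$

Thus $\|z(\zeta_n)-p_n\|\le\kappa$ for all $n$, and $\zeta_n\to\infty$. Along the indices with $v_n=\mathbf e_j$ we have $p_n=R_ne_j\rightharpoonup0$ and $\|p_n\|\ge3\kappa$. It follows that $\|\bar z\|\le\kappa<\|u\|$ and $r(z)\ge\kappa$. □

We can now state the characterization.

**Theorem 4** *Fix sequences satisfying (A₄), with $\{\alpha_k\}$ nonincreasing. Let Algorithm 1 use least-norm subgradients, so that $G$ in (A₁′) is the least-norm selection.*

(a) *Let $F$ satisfy (A₂) and (A₃). The algorithm converges strongly to $x^*$ for every $g$ satisfying (A₁′), every $x^0\in C$ and every $\mu>0$ if and only if $\operatorname{ri}C\ne\emptyset$ or all trajectories converge strongly.*

(b) *Fix also $\mu>0$. The algorithm converges strongly to $x^*$ for all $g$ and $F$ satisfying (A₁′), (A₂), (A₃) and all $x^0\in C$ if and only if $\operatorname{ri}C\ne\emptyset$ or $C$ is boundedly compact.*

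*If both conditions on $C$ in (b) fail, there are a bilevel convex program satisfying these assumptions, with $f\in C^\infty(\mathcal H)$, and a starting point for which $\inf_k\operatorname{dist}(x^k,S)>0$ and $x^*$ is not a weak cluster point of $\{x^k\}$.*

*Proof* The sequence $\{\alpha_k\}$ is positive and has bounded variation, and least-norm subgradients lie in $\mathcal L$. Sufficiency in (a) and (b) therefore follows from Theorem 1(i) and (ii). Necessity in (a) follows from Theorem 3.

Suppose now that $\operatorname{ri}C=\emptyset$ and that $C$ is not boundedly compact. Take $\Phi$, $z$ and $u$ from Lemma 7. Apply Theorem 3 with $0<\varepsilon<\min\{r(z)/4,\|u-\bar z\|\}$. This gives a counterexample $(\Phi,f)$ of the required kind for some normalization constant $\mu'$.

Multiplying $\Phi$, $f$ and $\mu'$ by the same positive number changes neither the solution nor the iterates. The factor $\mu/\mu'$ thus gives a counterexample for the prescribed $\mu$. □

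## 5 Examples

**Example 1** Take the parameters suggested in [2]:

$$\lambda_k=(k+1)^{-\lambda},\qquad\alpha_k=(k+1)^{-\alpha},\qquad\tfrac12<\lambda<1,\quad0<\alpha<1-\lambda.$$

The convergence assertion of Theorem 4(b) holds on balls, closed affine subspaces, nonempty finite intersections of closed half-spaces, and the Hilbert cube. It fails, for every $\mu>0$, on each of the sets

$$\{x\in\ell^2:x_i\ge0\ \forall i\},\qquad\Big\{x\in\ell^2:\sum_i|x_i|\le1\Big\},\qquad\{x\in L^2(0,1):|x|\le1\text{ a.e.}\}.$$

Indeed, each of these sets has $\mathcal L=\mathcal H$, has empty interior, and contains an orthonormal sequence.

**Example 2** We show that the condition on the variation of $\{\alpha_k\}$ cannot be dropped from Theorem 1(ii). Here $C$ is a half-space, and convergence fails for every choice of subgradients.

Apply Lemma 7 to the whole space $\ell^2$. We obtain $F_0=\nabla\Phi$ and a trajectory $z$ with $r=r(z)>0$. Put $D=\|z(0)-\bar z\|$. Multiplying $\Phi$ by a positive constant only rescales time, so we may assume that $\|F_0\|\le1$ on $\mathbb B(\bar z,D+r)$. Let

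$$\mathcal H=\ell^2\times\mathbb R,\qquad C=\ell^2\times[0,\infty),\qquad F(y,h)=(F_0(y),1).$$

Then (A₂) and (A₃) hold, and $Z(t)=(z(t),0)$ is a trajectory of speed at most $1$ with $r(Z)=r$.

Put $T_n=nr/4$ and $e_n=(z(T_n)-\bar z)/\|z(T_n)-\bar z\|$, so that $e_n\rightharpoonup0$. Let $\varphi\in C^\infty(\mathbb R)$ be convex, with $\varphi=0$ on $(-\infty,0]$ and $\varphi'=1$ on $[r/4,\infty)$. Put $M=D^2/2+2D$ and $P=64M(r+4)/r^2$, and define on $C$

$$f(y,h)=\frac12\big(\|y-\bar z\|^2+h^2\big)+\sum_{n\ge0}2^{-n}\varphi\Big(\langle e_n,y-\bar z\rangle-\frac r4-4^nPh\Big).$$

The sum is locally finite on $C$, so the termwise gradient $\nabla f$ is continuous and strongly monotone on $C$. Moreover, $f\ge0$ and $f(Z(t))\le M$.

The bifunction $g=g_f$ satisfies (A₁′) with $G=\nabla f$ and $x^*=(\bar z,0)$, and each $g(x,\cdot)$ is weakly continuous. Since $N_C(x')\subset N_C(x)$ for $x'$ near $x$, the full mapping $x\mapsto\partial_2g(x,x)$ is upper semicontinuous in the $\varepsilon$–$\delta$ sense. In this sense, $g$ meets all the requirements of [2].

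Take $\mu=1$, $x^0=Z(0)$ and

$$\lambda_k=(k+k_0)^{-3/4},\qquad\alpha_k=\begin{cases}(k+k_0)^{-1/5}&\text{if }3\mid k,\\0&\text{otherwise.}\end{cases}$$

Here $k_0\ge1$ is so large that $3\sum\lambda_k^2\le r^2/32$ and $\lambda_{k+1}+\lambda_{k+2}\ge\sqrt2\,\lambda_k$ for all $k$. Then (A₄) holds. We prove by induction that, for arbitrary $w^k\in\partial_2g(x^k,x^k)$,

$$\|x^k-Z(\tau_k)\|\le r/4.\tag{16}$$

Assume (16) up to the index $k$, and write $x^j=(y^j,h^j)$. If $j\le k$ and $3\nmid j$, then $t_j\ge\lambda_j/\sqrt2$ and $h^{j+1}=(h^j-t_j)_+$. If $3\mid j$, then $h^{j+1}\le h^j+\lambda_j$. Consequently, for multiples $j$ of $3$,

$$h^j=0\quad\text{if }j\le k,\qquad\tau_{j+3}-\tau_j\ge\lambda_j\quad\text{if }j+3\le k.\tag{17}$$

Let $J_n$ be the set of multiples $j\le k$ of $3$ with $T_n\le\tau_j<T_{n+1}$. For $j\in J_n$ we have $\|y^j-z(T_n)\|\le r/2$, so $\langle e_n,y^j-\bar z\rangle\ge r/2$. Since $h^j=0$, the last coordinate of $w^j$ is at most $-2^nP$.

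The last coordinate of $t_jd^j$ has modulus at most $\lambda_j$, so $2^nPs_j\le\lambda_j+t_j\le2\lambda_j$. By (17), $\sum_{j\in J_n}\lambda_j\le r/4+1$. Summing over $n$ gives

$$\sum_{j\le k}s_j\le\frac{r+4}P.$$

Finally, $\langle w^j,Z(t)-x^j\rangle\le f(Z(t))-f(x^j)\le M$ and $\|F(x^j)\|\le\sqrt2$ for $j\le k$. Inequality (4) therefore yields

$$\|x^{k+1}-Z(\tau_{k+1})\|^2\le\frac{2M(r+4)}P+3\sum_j\lambda_j^2\le\frac{r^2}{16}.$$

This proves (16). By (2), the iterates never come closer to $S$ than $3r/4$.

On the same data, with $w^k=\nabla f(x^k)$ and the same $\{\lambda_k\}$, Algorithm 2 converges strongly to the solution by Theorem 2.
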